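# Covariance estimators that are uniformly better than the MLE in every marginal of dimension two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated covariance matrix is often used only through a few variables or linear combinations of variables. We ask whether a single estimator can improve on the maximum likelihood estimator (MLE), under Stein's entropy loss, in all such marginals at once. For $n$ normal observations in dimension $p$, with $n\ge p\ge2$, we construct an orthogonally invariant estimator that has smaller risk than the MLE for every population covariance matrix and every linear marginal of dimension two or more. Dimension two cannot be replaced by dimension one. The largest margin that can be guaranteed in all bivariate marginals is asymptotic to $\pi^2/(np)^2$ as $p\to\infty$ and $n/p\to\infty$. For $n\ge2p$, we then determine when guarantees of this kind allow large risk reductions for the whole matrix. Among estimators that are no worse than the MLE in all marginals of dimension at least $k$, the largest relative risk reduction at the identity tends to zero if $k/\sqrt p\to0$, and to one if $k/\sqrt p\to\infty$.

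*Keywords:* Covariance estimation; Entropy loss; Marginal risk; Simultaneous dominance

## 1. Introduction

A covariance matrix is usually estimated once and then used for many purposes. One investor needs the joint risk of two portfolios, and another that of twenty. A climate field may be restricted to a region or projected onto a few spatial patterns. Each use involves a matrix $A\Sigma A^t$, where $\Sigma$ is the population covariance matrix and $A$ need not be known when $\Sigma$ is estimated.

The maximum likelihood estimator (MLE) commutes with every linear map, so its accuracy in a marginal depends only on the dimension of that marginal. As an estimator of the whole matrix, however, it is inadmissible under the entropy loss (James and Stein, 1961). Dominating estimators were given by Haff (1980), Takemura (1984) and Dey and Srinivasan (1985), among others. The estimator of Stein (1986) achieves large risk reductions near the identity (Lin and Perlman, 1985). Optimal eigenvalue shrinkage has since been studied by Ledoit and Wolf (2018), Donoho et al. (2018) and Yekutieli et al. (2026). These results concern the loss of the whole matrix.

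Rajaratnam and Vincenzi (2016) asked for an estimator that keeps the advantages of Stein's estimator and can always be substituted for the MLE. They constructed dominating estimators for $p=2$, observed that dominance costs part of the risk reduction near the identity, and suggested using the bivariate case inside larger problems. Their work prompts a stronger question. Can a $p$-dimensional estimator be substituted for the MLE in *every* smaller problem that it contains? If so, how much of the risk reduction survives?

Related questions have been studied for normal means. Efron and Morris (1972) limited the harm that shrinkage does to single coordinates, and Brown (1975) studied improvement under a family of losses. Abu-Shanab et al. (2012) and Matsuda and Strawderman (2022) improved simultaneously on all linear combinations of the columns of a mean matrix. Bickel (1983) studied the price of doing well at one point. We know of no corresponding results for the marginals of a covariance matrix.

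In this paper we answer both questions for normal data. Simultaneous dominance in all marginals of dimension at least two is possible for every $n\ge p\ge2$ (Proposition 3). The guaranteed margin is necessarily small, and we find its sharp asymptotic value in the bivariate case (Proposition 4). For $n\ge2p$, large risk reductions become possible when the smallest protected dimension passes the order $\sqrt p$ (Propositions 5 and 6). In the same range of $n$, every estimator that removes a fixed fraction of the risk of the MLE at some $\Sigma$ has a worst-case univariate risk at least of order $p$ times that of the MLE.

The paper is organized as follows. Section 2 defines the marginal risk and treats dimension one. Section 3 constructs the dominating estimator. Section 4 establishes the threshold $\sqrt p$, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Marginal risk

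Let $X$ be an $n\times p$ matrix with independent $N_p(0,\Sigma)$ rows, where $n\ge p\ge2$ and $\Sigma$ is positive definite. Put $S=X^tX\sim W_p(\Sigma,n)$. An estimator $\widehat\Sigma$ is a measurable function of $S$ with positive definite values. It is *orthogonally invariant* if $\widehat\Sigma(OSO^t)=O\widehat\Sigma(S)O^t$ for all orthogonal $O$. The entropy loss is
$$L_1(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p,$$
and its expectation is $R(\widehat\Sigma,\Sigma)$. We use the same loss in every dimension, and write $\rho(x)=x-1-\ln x$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For an $m\times p$ matrix $A$ of rank $m$, the *marginal risk* is
$$R_A(\widehat\Sigma,\Sigma)=\mathbb E\,L_1(A\widehat\Sigma A^t,A\Sigma A^t).$$
The marginal loss is convex in $\widehat\Sigma$ and depends on $A$ only through its row space. Being twice a Kullback–Leibler divergence, it cannot increase when that space is made smaller. For invertible $g$, the estimator $\widehat\Sigma_g(S)=g^{-1}\widehat\Sigma(gSg^t)g^{-t}$ satisfies
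$$R_A(\widehat\Sigma_g,\Sigma)=R_{Ag^{-1}}(\widehat\Sigma,g\Sigma g^t).\tag{1}$$

### 2.1. The maximum likelihood estimator

The MLE is $T=S/n$. Its risk in every $m$-dimensional marginal is
$$r_m=-\sum_{j=1}^m\mathbb E\ln(\chi^2_{n-j+1}/n).$$
Since $\ln(N-1)\le\mathbb E\ln\chi_N^2\le\ln N-1/N$, we have, for $m<n$,
$$\frac{m(m+1)}{2n}\le r_m\le\frac{m(m+1)}{2(n-m)}.\tag{2}$$
We define the *gain* in a marginal and the *relative risk reduction* for the whole matrix by
$$\Gamma_A(\widehat\Sigma,\Sigma)=r_m-R_A(\widehat\Sigma,\Sigma),\qquad \gamma(\widehat\Sigma,\Sigma)=1-R(\widehat\Sigma,\Sigma)/r_p.$$
Both are concave in $\widehat\Sigma$.

### 2.2. One-dimensional marginals

The following is a consequence of the classical admissibility of the sample variance. We include the argument, which follows Blyth (1951).

**Proposition 1.** *If $\Gamma_A(\widehat\Sigma,\Sigma)\ge0$ for all $\Sigma$ and all $A$ of rank one, then $\widehat\Sigma=T$ almost everywhere.*

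**Proof.** By (1) and polarization, it suffices to show that $\widehat\Sigma_{11}=T_{11}$ almost everywhere. Otherwise, by strict convexity, $(\widehat\Sigma_{11}+T_{11})/2$ has positive gain at every $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$.

Use the prior measure $\pi_M(\sigma)\,d\sigma/\sigma$, where $\pi_M(\sigma)=e^{-|\ln\sigma|/M}$. Its mass is $2M$. With $W\sim\chi_n^2/n$, its Bayes rule $\delta_M$ satisfies
$$\frac{T_{11}}{\delta_M}=\frac{\mathbb E_W[W\pi_M(T_{11}/W)]}{\mathbb E_W[\pi_M(T_{11}/W)]}=1+O(1/M),$$
uniformly in $T_{11}$. The posterior gain of $\delta_M$ is $\rho(T_{11}/\delta_M)=O(M^{-2})$. Thus no estimator has integrated gain greater than $O(1/M)$. But the integral of a positive gain increases with $M$, which is a contradiction. $\square$

## 3. An estimator dominating the MLE in all marginals of dimension at least two

Stein's unbiased estimator of risk relies on the linearity of $\operatorname{tr}(\widehat\Sigma\Sigma^{-1})$ in $\Sigma^{-1}$. This linearity is lost in a marginal. We instead bound the risks of all marginals by finitely many explicit quantities.

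### 3.1. Reduction to subsets of the coordinates

Let $S=GG^t$ be the Cholesky decomposition, with $G$ lower triangular. Following James and Stein (1961), consider
$$\widehat\Sigma_d=\frac1n\,G\operatorname{diag}(d_1,\dots,d_p)\,G^t.$$
This estimator is equivariant under lower triangular transformations. By (1), we may therefore take $\Sigma=I$ and $AA^t=I$.

Let $q_1,\dots,q_p\in\mathbb R^n$ be the Gram–Schmidt orthonormalization of the columns of $X$. Put
$$\Pi_j=\sum_{i\le j}q_iq_i^t,\qquad W=\sum_{j=1}^pd_jq_jq_j^t,$$
so that $\widehat\Sigma_d=X^tWX/n$. Let $Y=XA^t$, let the columns of $U$ be an orthonormal basis of the range of $Y$, and put $\Pi=UU^t$. Define
$$a_j=\mathbb E\operatorname{tr}(\Pi_jYY^t)/n,\qquad b_j=\mathbb E\operatorname{tr}(\Pi_j\Pi).$$
Then $a_0=b_0=0$ and $a_p=b_p=m$. Since $\det(Y^tWY)=\det(Y^tY)\det(U^tWU)$,
$$\Gamma_A(\widehat\Sigma_d,I)=m-\sum_{j=1}^pd_j(a_j-a_{j-1})+\mathbb E\ln\det(U^tWU).\tag{3}$$

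Write $a_j(D)$ and $b_j(D)$ for these quantities when $A$ selects an $m$-element subset $D$ of the coordinates. Let $j<p$ and $\nu=|D\cap\{1,\dots,j\}|$. The ranges of $\Pi_j$ and $\Pi$ then share $\nu$ columns of $X$. In the orthogonal complement of those columns, they are independent and uniformly distributed. Hence
$$a_j(D)=\nu+\frac{(m-\nu)j}{n},\qquad b_j(D)=\nu+\frac{(m-\nu)(j-\nu)}{n-\nu},\tag{4}$$
and
$$a_j(D)-b_j(D)=\frac{\nu(m-\nu)(n-j)}{n(n-\nu)}.\tag{5}$$
The increments $b_j(D)-b_{j-1}(D)=\mathbb E|\Pi q_j|^2$ lie in $[0,1]$ and sum to $m$. By (4), they are at most $m/n$ when $j\notin D$.

For general $A$, let $A_D$ be the square submatrix with columns in $D$. By the Cauchy–Binet formula, the numbers $(\det A_D)^2$ are probabilities. They define a determinantal random subset $\mathcal D$ (see Hough et al., 2006).

**Lemma 1.** *For every $j$, $a_j=\mathbb E\,a_j(\mathcal D)$ and $b_j\le\mathbb E\,b_j(\mathcal D)$.*

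**Proof.** Let $1\le j<p$ and $s=\min(j,m)$. Let $t_1,\dots,t_s\in[0,1]$ be the squared singular values of the matrix formed by the first $j$ columns of $A$. Cauchy–Binet gives
$$\mathbb E\,z^{|\mathcal D\cap\{1,\dots,j\}|}=\prod_{i=1}^s(1-t_i+t_iz).$$
Thus $\nu$ is distributed as a sum of independent Bernoulli variables with means $t_i$.

Rotate the first $j$ columns of $X$ among themselves, and likewise the columns of $Y$, according to this singular value decomposition. We obtain standard normal vectors $x_1,\dots,x_j$ and $y_1,\dots,y_m$ in $\mathbb R^n$. For $i\le s$, the cross-covariance of $x_i$ and $y_i$ is $\sqrt{t_i}\,I$, and all other cross-covariances vanish. It follows that
$$a_j=\sum_it_i+\Big(m-\sum_it_i\Big)\frac jn=\mathbb E\,a_j(\mathcal D).$$

Now regard $b_j$ as a function of $t\in[0,1]^s$. Let $P(x)$ be the projector onto the span of $x_1,\dots,x_s$. Adding $e$ independent normal vectors to this span gives a projector with conditional mean
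$$P(x)+\frac e{n-s}\,(I-P(x)).$$
Integrating out the $|j-m|$ unpaired vectors therefore yields
$$b_j=\text{constant}+\frac{n-\max(j,m)}{n-s}\,\mathbb E\operatorname{tr}[P(x)P(y)].$$

Let $P_\alpha$ be the component of $P$ that has Hermite degree $\alpha_i$ in the vector $x_i$, for each $i$. Mehler's formula gives
$$\mathbb E\operatorname{tr}[P(x)P(y)]=\sum_\alpha\mathbb E\|P_\alpha\|_F^2\prod_it_i^{\alpha_i/2}.$$
The function $P$ is even in each $x_i$, so only even $\alpha_i$ occur. The right side is thus a power series in $t$ with nonnegative coefficients, and $b_j$ is convex in each $t_i$ separately.

Replacing the $t_i$ one at a time by independent Bernoulli variables with the same means can only increase the expectation of $b_j$. At a vertex of the cube with $\nu$ ones, $b_j$ is given by (4). $\square$

**Proposition 2.** *Let $0<d_1\le\dots\le d_p$. For every $\Sigma$ and every $A$ of rank $m$,*
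$$\Gamma_A(\widehat\Sigma_d,\Sigma)\ge\min_{|D|=m}\Big\{\sum_{j=1}^{p-1}(d_{j+1}-d_j)\,[a_j(D)-b_j(D)]-\sum_{j=1}^p\rho(d_j)\,[b_j(D)-b_{j-1}(D)]\Big\}.\tag{6}$$

**Proof.** Choose $U$ so that $U^tWU$ is diagonal. Jensen's inequality, applied to each diagonal entry, gives $\ln\det(U^tWU)\ge\sum_j|\Pi q_j|^2\ln d_j$. By (3),
$$\Gamma_A\ge m-\sum_jd_j(a_j-a_{j-1})+\sum_j(b_j-b_{j-1})\ln d_j.$$
The right side is affine in the $a_j$ and $b_j$. For $0<j<p$, the coefficient of $b_j$ is $\ln d_j-\ln d_{j+1}\le0$. By Lemma 1, the right side is at least the mean of the same expression evaluated at $a_j(\mathcal D)$ and $b_j(\mathcal D)$. Summation by parts turns that expression into the one in braces. $\square$

### 3.2. The estimator

Set
$$h=\frac{n-p+1}{n^2},\qquad d_j=1+\frac{h}{(p-1)^2}\Big(j-\frac{p+1}2\Big).\tag{7}$$
As in Takemura (1984), we obtain an orthogonally invariant estimator by averaging over the Haar probability measure of the orthogonal group:
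$$\widehat\Sigma^{\circ}(S)=\int O^t\,\widehat\Sigma_d(OSO^t)\,O\,dO.$$

**Proposition 3.** *Let $n\ge p\ge2$. For every $\Sigma$ and every $A$ of rank $m\ge2$,*
$$R_A(\widehat\Sigma^\circ,\Sigma)\le r_m-\frac{m(m^2-1)(n-p+1)^2}{12\,n^4(p-1)^2}.\tag{8}$$
*The same bound holds for $\widehat\Sigma_d$ with the weights (7).*

**Proof.** For any $D$, the count $\nu$ takes each of the values $1,\dots,m-1$ as $j$ runs from $1$ to $p-1$. By (5), the first sum in (6) is at least
$$\frac{h^2}{(p-1)^2}\sum_{\nu=1}^{m-1}\nu(m-\nu)=\frac{h^2\,m(m^2-1)}{6(p-1)^2}.$$
Also $|d_j-1|\le h/(2(p-1))\le1/4$, so $\rho(d_j)\le(d_j-1)^2$. The second sum is therefore at most $mh^2/(4(p-1)^2)$. Since $m^2-1\ge3$, this is at most half of the lower bound just displayed. This proves (8) for $\widehat\Sigma_d$. By (1) and convexity, it passes to $\widehat\Sigma^\circ$. $\square$

### 3.3. The best possible margin

The margin in (8) is small. For bivariate marginals and $n\ge2p$, no estimator can improve on its order. Define
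$$\mu_{p,n}=\sup_{\widehat\Sigma}\ \inf_{\Sigma,\ \operatorname{rank}A=2}\Gamma_A(\widehat\Sigma,\Sigma).$$
Thus $r_2-\mu_{p,n}$ is the minimax risk when the bivariate marginal of interest is unknown to the statistician.

**Proposition 4.** *For $n\ge p\ge4$,*
$$\frac{(n-p+1)^2}{2n^4(p-1)^2}\le\mu_{p,n}\le\frac{\tan^2(\pi/(p-1))}{(n-3)^2}.$$
*If $p\to\infty$ and $n/p\to\infty$, then $n^2p^2\mu_{p,n}\to\pi^2$.*

**Proof.** See Appendix A. $\square$

## 4. Risk reductions in high dimension

We now ask how much of the risk for the whole matrix can be removed while the marginals are protected. The first result applies to all estimators, whether or not they are orthogonally invariant.

**Proposition 5.** *Let $n\ge2p$, and let $B$ be the supremum of $R_A(\widehat\Sigma,\Sigma)$ over all $\Sigma$ and all $A$ of rank one. Then, for every $\Sigma_0$,*
$$\gamma(\widehat\Sigma,\Sigma_0)\le C\,(nB/p)^{1/4}.$$

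**Proof.** See Appendix B. $\square$

A relative reduction $\gamma>0$ at a single point thus forces $B\ge c\gamma^4p/n$, whereas the MLE has $B=r_1\le2/n$. No estimator can offer reductions of the size reported for Stein's estimator, in growing dimension, and avoid this inflation.

If an estimator is no worse than the MLE in all $k$-dimensional marginals, then $B\le r_k\le2k^2/n$ by (2). Hence
$$\sup_{\Sigma_0}\gamma(\widehat\Sigma,\Sigma_0)\le C\,(k^2/p)^{1/4}.\tag{9}$$
The next result shows that $\sqrt p$ is the true threshold.

**Proposition 6.** *For every $\varepsilon\in(0,1)$ there is a constant $M$ with the following property. Whenever $n\ge2p$ and $M\sqrt p\le k\le p$, some orthogonally invariant estimator satisfies $\gamma(\widehat\Sigma,I)\ge1-\varepsilon$ and*
$$R_A(\widehat\Sigma,\Sigma)<r_m\quad\text{for every }\Sigma\text{ and every }A\text{ of rank }m\ge k.$$

**Proof.** See Appendix C. $\square$

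The estimator is a convex combination of three parts:

1. a preliminary test estimator, which supplies the reduction at the identity;
2. a mixture of linear shrinkage estimators, which compensates for the errors of the test when $\Sigma$ is moderately far from the identity;
3. the estimator $\widehat\Sigma^\circ$, whose uniform margin covers all remaining $\Sigma$.

Let $\gamma^*(k,p,n)$ be the supremum of $\gamma(\widehat\Sigma,I)$ over the estimators that are no worse than the MLE, for every $\Sigma$, in all marginals of dimension at least $k$. Combining (9) with Proposition 6 gives the following.

**Corollary.** *Along any sequence with $n\ge2p$ and $1\le k\le p$,*
$$\gamma^*(k,p,n)\to\begin{cases}0&\text{if }k/\sqrt p\to0,\\ 1&\text{if }k/\sqrt p\to\infty.\end{cases}$$

## 5. Conclusions

For normal samples with $n\ge p\ge2$, one estimator can replace the MLE in every linear marginal of dimension at least two, with a strict improvement for every population covariance matrix. In dimension one this is impossible.

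The tension between dominance and risk reduction noted by Rajaratnam and Vincenzi (2016) takes a sharp form for marginals. For $n\ge2p$, protecting dimensions much smaller than $\sqrt p$ leaves only a vanishing fraction of the risk to be removed. Protecting only dimensions much larger than $\sqrt p$ allows almost all of the risk at the identity to be removed.

Proposition 6 locates this threshold but is not a practical proposal. Its constants are very large, and its estimator is tuned to the identity and is not scale equivariant. We have not determined the limit of $\gamma^*$ when $k$ is proportional to $\sqrt p$. Nor have we determined the threshold when only subsets of the original variables are protected.

## Appendix A. The best bivariate margin

**Proof of Proposition 4.** The first lower bound is (8) with $m=2$.

*Asymptotic lower bound.* Fix $\varepsilon\in(0,1)$ and put
$$\omega=(1-\varepsilon)\pi/p,\qquad \tau_j=\tan\big(\omega(j-\tfrac{p+1}2)\big),\qquad d_j=1+\omega\tau_j/n.$$
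The $\tau_j$ are bounded in terms of $\varepsilon$. Uniformly in $j$,
$$d_{j+1}-d_j=(1+o(1))\frac{\omega^2}{n}(1+\tau_j^2),\qquad \rho(d_j)=(1+o(1))\frac{\omega^2\tau_j^2}{2n^2}.$$
The first relation also holds with $\tau_{j+1}$ in place of $\tau_j$.

Let $D=\{i,i'\}$ with $i<i'$. By (5), $a_j(D)-b_j(D)=(1+o(1))/n$ for $i\le j<i'$. The first sum in (6) is at least the mean of its terms $j=i$ and $j=i'-1$, that is,
$$\frac{\omega^2}{n^2}\Big(1+\frac{\tau_i^2+\tau_{i'}^2}2+o(1)\Big).$$
The second sum is at most $\rho(d_i)+\rho(d_{i'})+(2p/n)\max_j\rho(d_j)$. The difference is at least $(1-o(1))\omega^2/n^2$. Now let $\varepsilon\to0$.

*Reduction of the upper bound to triangular estimators.* Suppose that $\widehat\Sigma=G\,M(G)\,G^t/n$ has gain at least $\mu>0$ in all bivariate marginals. We use the Hunt–Stein argument.

Let $G_0$ be the Cholesky factor of a $W_p(I,n)$ matrix, and let $A_i$ select coordinates $i$ and $i+1$. Put $\ell_i(G_0,M)=L_1(A_iG_0MG_0^tA_i^t/n,I)$. Taking $\Sigma=gg^t$ and $A=A_ig^{-1}$ shows that
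$$\mathbb E\,\ell_i(G_0,M(gG_0))\le r_2-\mu$$
for every $g$ in the group of lower triangular matrices with positive diagonal.

This group is solvable, hence amenable. For every compact $\mathcal K$ and $\eta>0$, it therefore contains a compact set $F$ of positive right Haar measure with $|F\mathcal K^{-1}|\le(1+\eta)|F|$ (see Bondar and Milnes, 1981). Integrate the last display over $g\in F\mathcal K^{-1}$, change variables to $gG_0$, and use the nonnegativity and convexity of the loss. The mean $\bar M$ of $M(\cdot)$ over $F$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal K}(G_0)\,\ell_i(G_0,\bar M)]\le(1+\eta)(r_2-\mu),\qquad 1\le i<p.$$
Since $\rho(x)\ge x/2-1$, the same integrated inequalities show that $\bar M$ is finite and stays bounded as $\mathcal K$ increases to the whole group and $\eta\to0$. By Fatou's lemma, a limit point $M\succeq0$ satisfies $\mathbb E\,\ell_i(G_0,M)\le r_2-\mu$ for all $i$.

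These risks do not change when $M$ is conjugated by a diagonal sign matrix. Averaging over the signs, we may take $M=\operatorname{diag}(d_1,\dots,d_p)$ with $d_j\ge0$.

*A difference inequality.* Put
$$z_i=\mathbb E_I(\widehat\Sigma_d)_{ii}-1=\frac1n\Big(\sum_{j<i}d_j+(n-i+1)d_i\Big)-1.$$
Then $z_{i+1}-z_i=(n-i)(d_{i+1}-d_i)/n$. For $D=\{i,i+1\}$, let $\bar d=\mathbb E\operatorname{tr}(U^tWU)/2$. Summation by parts and (5) give
$$2(\bar d-1)=z_i+z_{i+1}+\frac{z_{i+1}-z_i}{n-1}.\tag{A.1}$$
By concavity, $\mathbb E\ln\det(U^tWU)\le2\ln\bar d$. Hence (3) implies
$$\frac{z_{i+1}-z_i}{n-1}\ge\mu+2\rho(\bar d).\tag{A.2}$$
In particular, the $z_i$ are increasing.

We claim that $2\rho(\bar d)\ge c_nz_iz_{i+1}$, where
$$c_n=\Big(1-\frac2{n-1}\Big)\Big(1-\frac1{(n-1)^2}\Big).$$
We may assume $z_iz_{i+1}>0$. By (A.1), $(\bar d-1)^2\ge(1-(n-1)^{-2})z_iz_{i+1}$. Also $2\rho(\bar d)\ge(\bar d-1)^2/\max(1,\bar d)$, which settles the case $\bar d\le1$. If $\bar d>1$, then $z_i>0$ and $z_{i+1}-z_i\le2(\bar d-1)$. Now (A.2) gives $1/\bar d\ge1-2/(n-1)$, and the claim follows.

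Put $\varphi_i=\arctan(z_i\sqrt{c_n/\mu})$. By (A.2) and the claim,
$$\cot(\varphi_{i+1}-\varphi_i)=\frac{\mu+c_nz_iz_{i+1}}{(z_{i+1}-z_i)\sqrt{c_n\mu}}\le\frac1{(n-1)\sqrt{c_n\mu}}.$$
The $p-1$ positive increments $\varphi_{i+1}-\varphi_i$ sum to less than $\pi$. Thus $(n-1)\sqrt{c_n\mu}\le\tan(\pi/(p-1))$. Finally, $(n-1)^2c_n\ge(n-3)^2$. $\square$

## Appendix B. An upper bound on the risk reduction

**Proof of Proposition 5.** By (1), we may take $\Sigma_0=I$. Put $x=(nB/p)^{1/2}$. Proposition 1 and (2) give $B\ge1/n$, so $x\ge p^{-1/2}$. Since $\gamma\le1$, we may assume that $x$ is less than a small absolute constant. Then $p$ is large and $B\le1$.

From $|y-1|\le\sqrt{2\rho(y)}+2\rho(y)$ we obtain, for all $\Sigma$ and $a\ne0$,
$$\mathbb E_\Sigma\Big|\frac{a^t\widehat\Sigma a}{a^t\Sigma a}-1\Big|\le4\sqrt B,\qquad\text{and hence}\qquad \mathbb E_I\Big|\frac{\operatorname{tr}\widehat\Sigma}p-1\Big|\le4\sqrt B.\tag{B.1}$$
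We also use the following fact. The singular values of a standard normal $n\times p$ matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

*Case I: $p/n>x$.* Write $\mathbb E_N$ for expectation under $S\sim W_p(I,N)$. Consider the prior $\Sigma^{-1}=I+vv^t$, where $v\in\mathbb R^p$ has density proportional to $(1+|v|^2)^{-n/2}$. The joint density of $(S,v)$ is proportional to the $W_p(I,n)$ density times $e^{-v^tSv/2}$. Therefore
$$S\sim W_p(I,n-1),\qquad v\mid S\sim N_p(0,S^{-1}).$$

The variable $\omega=v^t\Sigma v=|v|^2/(1+|v|^2)$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution, with mean $p/n$. Put $\bar\omega=\mathbb E[\omega\mid S]$ and $\zeta=\operatorname{tr}(\widehat\Sigma S^{-1})/\bar\omega$. Jensen's inequality with weights $\omega$ gives
$$\mathbb E_{n-1}[\bar\omega\rho(\zeta)]\le\mathbb E[\omega\,\rho(v^t\widehat\Sigma v/\omega)]\le Bp/n.\tag{B.2}$$

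Let $w\propto(\det S)^{1/2}$ be the density of $W_p(I,n)$ with respect to $W_p(I,n-1)$. Then $\mathbb E_nw=\mathbb E\chi_n/\mathbb E\chi_{n-p}\le C$. Moreover,
$$1/\bar\omega\le1+\mathbb E[|v|^{-2}\mid S]\le1+\|S\|/(p-2).$$
It follows that $\mathbb E_n[w/\bar\omega]=\mathbb E_n[w]\,\mathbb E_{n+1}[1/\bar\omega]\le Cn/p$. Since $\ln\zeta\le\sqrt{2\rho(\zeta)}$, the Cauchy–Schwarz inequality and (B.2) yield
$$\mathbb E_n\ln\zeta\le\big(2\,\mathbb E_{n-1}[\bar\omega\rho(\zeta)]\;\mathbb E_n[w/\bar\omega]\big)^{1/2}\le C\sqrt B.$$
Also $\mathbb E_n\bar\omega\le p/(n-1)$, by the concavity of $y/(1+y)$ and $\mathbb E_n\operatorname{tr}S^{-1}=p/(n-p-1)$.

The arithmetic–geometric mean inequality, applied to the eigenvalues of $\widehat\Sigma T^{-1}$, gives
$$L_1(T,I)-L_1(\widehat\Sigma,I)\le\operatorname{tr}T-\operatorname{tr}\widehat\Sigma+p\ln\zeta+p\ln(n\bar\omega/p).$$
Taking expectations and using (B.1), we find $\gamma r_p\le Cp\sqrt B+p/(n-1)\le Cp\sqrt B$. By (2), $\gamma\le Cx\sqrt{n/p}\le C\sqrt x$.

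*Case II: $p/n\le x$.* Put $s=\sqrt x$, $\theta=s\sqrt{p/n}$ and $\kappa=\theta/(1+\theta)$. Consider the prior $\Sigma=I+\theta uu^t$, with $u$ uniform on the unit sphere. Such spikes are known to be hard to detect (Onatski et al., 2013).

Let $q(S)$ be the likelihood ratio of the mixture with respect to $\Sigma=I$, and let $u'$ be an independent copy of $u$. Then
$$\mathbb E_Iq^2=\mathbb E\big(1-\theta^2(u^tu')^2\big)^{-n/2}\le\mathbb E\,e^{s^2p(u^tu')^2}\le(1-2s^2)^{-1/2},$$
because the moments of $p(u^tu')^2$ are at most those of $\chi_1^2$. Hence the event
$$\mathcal E=\{q\ge1/2,\ \|T-I\|\le5\sqrt{p/n}\}$$
has $\mathbb P_I(\mathcal E)\ge1-Cs^2-2e^{-p/2}\ge1-Cs$.

The posterior density of $u$ is proportional to $e^{\kappa u^tSu/2}$. Denote posterior means by $\langle\cdot\rangle$, and work in a basis in which $S=\operatorname{diag}(l_1,\dots,l_p)$. For $i\ne j$, apply the divergence theorem on the sphere to the fields $u_i(e_i-u_iu)$, $u_iu_j^2(e_i-u_iu)$ and $u_iu_j(u_je_i-u_ie_j)$. This gives
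$$\begin{aligned}
1&=\big\langle u_i^2\,[p-\kappa(l_i-u^tSu)]\big\rangle,\\
\langle u_j^2\rangle&=\big\langle u_i^2u_j^2\,[p+2-\kappa(l_i-u^tSu)]\big\rangle,\\
\langle u_i^2\rangle-\langle u_j^2\rangle&=\kappa(l_i-l_j)\langle u_i^2u_j^2\rangle.
\end{aligned}$$
On $\mathcal E$ we have $\kappa|l_i-u^tSu|\le10sp$. The first two identities then give $\langle u_i^2u_j^2\rangle=(1+O(s))/p^2$. The matrix $\langle uu^t\rangle$ is diagonal by symmetry and has trace one. Averaging the third identity over $j$, we obtain on $\mathcal E$
$$\langle uu^t\rangle=\frac Ip+\frac{\kappa n}{p^2}\Delta,\qquad \operatorname{tr}\Delta=0,\qquad\Big\|\Delta-T+\frac{\operatorname{tr}T}pI\Big\|\le Cs\sqrt{p/n}.$$
Since $\mathbb E_I\|T-I\|_F^2=p(p+1)/n$, it follows that
$$\|\Delta\|\le Cs\ \text{ on }\mathcal E,\qquad \mathbb E_I[\mathbf 1_{\mathcal E}\|\Delta\|_F^2]\le(1+Cs)p^2/n.\tag{B.3}$$

By (B.1), $\mathbb E_I\big[q\,|\operatorname{tr}(\widehat\Sigma\langle uu^t\rangle)-1-\theta|\big]\le8\sqrt B$. Using $q\ge1/2$ on $\mathcal E$ and the second part of (B.1), we get
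$$\mathbb E_I[\mathbf 1_{\mathcal E}\operatorname{tr}(\widehat\Sigma\Delta)]\ge\frac{p^2}{\kappa n}\big(\theta\,\mathbb P_I(\mathcal E)-20\sqrt B\big)\ge(1-Cs)\frac{p^2}n,\tag{B.4}$$
because $\sqrt B/\theta=s$.

On $\mathcal E$, the nonnegativity of $L_1(\widehat\Sigma,(I-\Delta)^{-1})$ implies
$$L_1(\widehat\Sigma,I)\ge\operatorname{tr}(\widehat\Sigma\Delta)+\ln\det(I-\Delta)\ge\operatorname{tr}(\widehat\Sigma\Delta)-\tfrac12(1+Cs)\|\Delta\|_F^2.$$
Off $\mathcal E$ the loss is nonnegative. Thus (B.3) and (B.4) give $R(\widehat\Sigma,I)\ge(1-Cs)p^2/(2n)$. By (2), $r_p\le(1+Cs)p^2/(2n)$. Hence $\gamma\le Cs=C\sqrt x$. $\square$

## Appendix C. Large risk reductions above the threshold

**Proof of Proposition 6.** The hypotheses imply $p\ge m\ge M\sqrt p\ge M^2$. We may thus assume that $m$ and $p$ exceed any constant depending on $\varepsilon$.

Fix $\Sigma$ and $A$ with $AA^t=I$. Write $\Gamma(\cdot)=\Gamma_A(\cdot,\Sigma)$, $T_A=ATA^t$ and $\Sigma_A=A\Sigma A^t$, and similarly for other matrices. Inverses are taken after compression. Let $\lambda_i$ be the eigenvalues of $\Sigma$, let $\beta_i=\max(\lambda_i,1/\lambda_i)$, and put
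$$L=L_1(\Sigma,I),\qquad \ell=\sum_i\rho(1/\beta_i),\qquad Q=\sum_i(\beta_i-1)^2.$$
For $\beta\ge1$, $\rho(1/\beta)$ is at most $\rho(\beta)$, and at least both $\ln\beta-1$ and $(1-1/\beta)^2/2$. Hence
$$\ell\le L,\qquad\beta_i\le e^{\ell+1},\qquad L+L_1(I,\Sigma)=\operatorname{tr}[\Sigma^{-1}(\Sigma-I)^2]\le Q\le15\,\ell e^{2\ell}.\tag{C.1}$$
By eigenvalue interlacing, $Q$ does not increase when $\Sigma$ is replaced by $\Sigma_A$.

*Step 1: exponential tilting.* Let $\Lambda=L_1(T,I)$. For $u\ge0$, put $Z(u)=\mathbb E_Ie^{-u\Lambda}$, $N=n+2u$ and $\eta=2u/N$. The Wishart integral and the trigamma bound $\psi'(x)\le1/(x-\frac12)$ give
$$(\ln Z)''(u)=\sum_{j=1}^p\psi'\Big(\frac{N-j+1}2\Big)-\frac{2p}N\le\frac{3p^2}{n^2}.$$
Consequently,
$$\operatorname{Var}_I\Lambda\le\frac{3p^2}{n^2},\qquad Z(u)\le e^{-ur_p+3u^2p^2/(2n^2)},\qquad\frac{Z(2u)}{Z(u)^2}\le e^{3u^2p^2/n^2}.\tag{C.2}$$

Let $m_u=\mathbb E_\Sigma e^{-u\Lambda}/Z(u)$. Let $\mathbb E^{u}$ denote expectation under the law proportional to $e^{-u\Lambda}\,d\mathbb P_\Sigma$. Under this law,
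$$NT\sim W_p(\Sigma_u,N),\qquad\Sigma_u^{-1}=(1-\eta)\Sigma^{-1}+\eta I.$$
Moreover, $-\ln m_u=\sum_if_u(\lambda_i)$, where
$$f_u(\lambda)=\frac N2\ln\frac{n+2u\lambda}N-u\ln\lambda,\qquad f_u(1)=0,\qquad f_u'(\lambda)=u\rho'(\lambda)\frac n{n+2u\lambda}.$$
Integrating from $1$ to $\lambda_i$, we obtain
$$e^{-uL}\le m_u\le e^{-u\ell/2}\ \text{ if }2u\le n,\qquad m_u\le e^{-3uL/4}\ \text{ if }6u\max_i\beta_i\le n.\tag{C.3}$$

*Step 2: linear shrinkage at one scale.* Let $\mathcal U=\{400\cdot2^i:\ i=0,1,\dots,\ 2^i\le n/p\}$. Let $c_0\le1$ be a small absolute constant, fixed in Step 4. For $u\in\mathcal U$, define
$$\alpha_u=\frac{c_0pu}n,\qquad t=\frac{\alpha_ue^{-u\Lambda}}{Z(u)},\qquad\tau=\min(t,\tfrac12),\qquad\delta_u=(1-\tau)T+\tau I.$$
This is linear shrinkage, as in Haff (1980) and Ledoit and Wolf (2004), with an intensity suited to Step 1. Put
$$Y=T_A^{-1}-I,\qquad V=\operatorname{tr}[(T_A^{-1}-\Sigma_A^{-1})(I-T_A)].$$
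We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, and $0\le t-\tau\le t^2$. The marginal loss of $T$ minus that of $\delta_u$ therefore satisfies
$$\tau\operatorname{tr}[\Sigma_A^{-1}(T_A-I)]+\ln\det(I+\tau Y)\ge tV-t^2(|V|+\|Y\|_F^2).$$
Since $up/n\le400$, (C.2) gives
$$\Gamma(\delta_u)\ge\alpha_um_u\,\mathbb E^uV-C\alpha_u^2m_{2u}\,\mathbb E^{2u}(|V|+\|Y\|_F^2).\tag{C.4}$$

The first expectation is
$$\mathbb E^uV=\frac N{N-m-1}\operatorname{tr}\Sigma_{u,A}^{-1}-\operatorname{tr}\Sigma_A^{-1}+\operatorname{tr}(\Sigma_A^{-1}\Sigma_{u,A})-m.$$
Concavity of the Schur complement gives $\Sigma_{u,A}^{-1}\succeq(1-\eta)\Sigma_A^{-1}+\eta I$. The inequality $1/(1+z)\ge1-z$ gives $\Sigma_u\succeq\Sigma-\eta(\Sigma^2-\Sigma)$. Together with $A^t\Sigma_A^{-1}A\preceq\Sigma^{-1}$ and (C.1), these imply
$$\mathbb E^uV\ge\frac mN\operatorname{tr}\Sigma_{u,A}^{-1}-\eta\operatorname{tr}\big[\Sigma_A^{-1}A(\Sigma-I)^2A^t\big]\ge\frac m{2n}\operatorname{tr}\Sigma_{u,A}^{-1}-\frac{2uQ}n.\tag{C.5}$$

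For the second expectation, note that under $\mathbb E^u$ we have $T_A=\Sigma_{u,A}^{1/2}W\Sigma_{u,A}^{1/2}$, with $NW\sim W_m(I,N)$. The moment formulas (von Rosen, 1988)
$$\mathbb E\operatorname{tr}W^{-1}=\frac{Nm}{N-m-1},\qquad\mathbb E\operatorname{tr}W^{-2}=\frac{N^2m(N-1)}{(N-m)(N-m-1)(N-m-3)},$$
and $\mathbb E\|W-I\|_F^2=m(m+1)/N$, show that $\mathbb E\|W^{\pm1}-I\|_F^2\le Cm^2/n$. Each eigenvalue of $\Sigma_u$ lies between $1$ and the corresponding $\lambda_i$. Hence
$$\|T_A^{\pm1}-I\|_F\le e^{\ell+1}\|W^{\pm1}-I\|_F+\sqrt Q,\qquad\|\Sigma_A^{-1}-I\|_F\le\sqrt Q.$$
Applying these bounds with $2u$ in place of $u$, and using the Cauchy–Schwarz inequality for $V$, we obtain
$$\mathbb E^{2u}(|V|+\|Y\|_F^2)\le Ce^{2\ell}(m^2/n+\ell).\tag{C.6}$$

*Step 3: the estimator.* Let $\delta^{\rm s}=\sum_{u\in\mathcal U}w_u\delta_u$, where the weights are proportional to $u$ and sum to one. Then $cpu/n\le w_u\le Cpu/n$. Let
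$$\mathcal A=\{\Lambda\le r_p+9p/(\varepsilon n)\},$$
and let $\delta^{\rm t}$ equal $I$ on $\mathcal A$ and $T$ elsewhere. Our estimator is
$$\widehat\Sigma=\frac\varepsilon3\,\widehat\Sigma^\circ+\frac\varepsilon3\,\delta^{\rm s}+\Big(1-\frac{2\varepsilon}3\Big)\delta^{\rm t}.$$
It is orthogonally invariant.

At the identity, $\widehat\Sigma^\circ$ and $\delta^{\rm s}$ have risk at most $r_p$, by (8) and convexity respectively. By (2), (C.2) and Chebyshev's inequality,
$$R(\delta^{\rm t},I)\le\big(\mathbb E_I\Lambda^2\;\mathbb P_I(\mathcal A^c)\big)^{1/2}\le\big(3r_p^2\cdot\varepsilon^2/27\big)^{1/2}=\varepsilon r_p/3.$$
Thus $\gamma(\widehat\Sigma,I)\ge1-\varepsilon$.

For general $\Sigma$, we have $\Gamma(\delta^{\rm t})\ge-L_1(I,\Sigma_A)\,\mathbb P_\Sigma(\mathcal A)$. Put $u_*=1600\,n/p$. Markov's inequality and (C.2) give $\mathbb P_\Sigma(\mathcal A)\le C_\varepsilon m_{u_*}$, where $C_\varepsilon$ depends only on $\varepsilon$. By (8), $n\ge2p$ and $m\ge\sqrt p$, we also have $\Gamma(\widehat\Sigma^\circ)\ge1/(64n^2\sqrt p)$. Concavity of the gain now gives
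$$\Gamma(\widehat\Sigma)\ge\frac{\varepsilon}{192\,n^2\sqrt p}+\frac\varepsilon3\,\Gamma(\delta^{\rm s})-C_\varepsilon Q\,m_{u_*}.\tag{C.7}$$
It remains to show that the right side is positive.

*Step 4: the case $\ell\le(\ln m)/10$.* By (C.1),
$$\beta_i\le em^{1/10},\qquad Q\le15m^{1/5}L,\qquad L\le Q\le m^{1/4}.$$
All the bounds in (C.3) therefore apply to every $u\le u_*$. In particular, $m_{2u}\le m_ue^{-uL/2}$ for $u\in\mathcal U$. Also $\operatorname{tr}\Sigma_{u,A}^{-1}\ge m-\sqrt{mQ}\ge m/2$.

Since $u\ge400$, $\alpha_u\le400c_0$ and $p\le m^2$,
$$\alpha_ue^{-uL/2}e^{2\ell}(m^2/n+\ell)\le400c_0\frac{m^2}n+c_0\frac pn\,uLe^{-uL/4}\le Cc_0\frac{m^2}n.$$
We can thus fix $c_0$ so that (C.4)–(C.6) give
$$\Gamma(\delta_u)\ge\frac{\alpha_um_u}n\Big(\frac{m^2}8-30m^{1/5}uL\Big).\tag{C.8}$$

Put $y=nL/p$, and sum (C.8) with the weights $w_u$. Let $u'$ be the largest element of $\mathcal U$ with $u'L\le400$, or let $u'=400$ if there is none. Then $pu'/n\ge c/(1+y)$ and $u'L\le400\max(1,L)$. The term $u'$ therefore contributes at least
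$$c\,\frac{m^2}n\,(1+y)^{-2}e^{-400L}.\tag{C.9}$$

A term can be negative only if $uL>m$, which forces $y\ge1$. The negative terms have total size at most
$$\frac{Cm^{1/5}}{ny^2}\sum_{u\in\mathcal U,\ uL>m}(uL)^3e^{-3uL/4}\le\frac{e^{-m/2}}{ny^2}.$$
Because $L\le m^{1/4}$, this is less than half of (C.9) for large $m$. Hence $\Gamma(\delta^{\rm s})$ is at least half of (C.9).

On the other hand, $L\le y$, and (C.1) and (C.3) give
$$Q\,m_{u_*}\le15\,\frac pn\,y\,e^{2y-1200y}\le C\frac p{m^2}\,\Gamma(\delta^{\rm s})\le\frac C{M^2}\,\Gamma(\delta^{\rm s}).$$
For large $M$, the right side of (C.7) is positive.

*Step 5: the case $\ell>(\ln m)/10$.* Now $\ell\ge1$ and $\ell\ge(\ln p)/20$. Drop the positive term in (C.5), and use (C.1), (C.3), (C.4) and (C.6). For every $u\in\mathcal U$,
$$\Gamma(\delta_u)\ge-C\frac{p^3u^2}{n^2}e^{3\ell-u\ell/2}\ge-C\frac{p^3}{n^2}e^{-100\ell}\ge-\frac C{n^2p^2}.$$
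The same lower bound holds for $\Gamma(\delta^{\rm s})$. Similarly,
$$Q\,m_{u_*}\le Ce^{-u_*\ell/4}\le Cp^{-20n/p}\le\frac C{n^2p^2}.$$
For large $p$, the first term in (C.7) exceeds both possible losses. Thus $\Gamma(\widehat\Sigma)>0$ in this case as well. $\square$
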